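\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ja}{J_{\mathrm{ave}}}
\newcommand{\Jm}{J_{\max}}
\newcommand{\Jt}{J_{\mathrm{TH}}}
\newcommand{\CS}{C_{\mathrm S}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\by}{\boldsymbol y}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\artanh}{artanh}
\begin{document}
\title{Packetized Links under Jamming with Arbitrary Codes: A Threshold Criterion and the Capacity of Ordered Noisy Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a packetized link attacked by a jammer with average and peak power constraints, when the transmitter may use any code of bounded rate. The input alphabet is finite, the nodes share a secret key, the jammer does not see the transmitted symbols, and each packet is decoded on its own. The receiver may deliver any subset of the message bits, provided that errors vanish. We call a link noisy if the divergences between its output distributions are finite, and ordered if each power budget has a most degraded channel. We determine the capacity of every noisy ordered link, and of parallel such links with a common average budget and separate peaks. For noisy links that are ordered, or on which the jammer may mix its symbols freely, we give a necessary and sufficient condition for a jamming threshold, that is, an average power below the peak that does as much damage as constant peak jamming. We compute the threshold for erasing pulses, for bit flips, and for constant-level Gaussian jamming of any finite constellation. Under erasing pulses, the rate-adaptation equilibrium of Firouzbakht, Noubir and Salehi is optimal among all codes on every noisy channel. The noise assumption is essential: on a binary-input channel whose two rows have different finite supports, a suitable code removes the threshold altogether.
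\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} data travel in packets, and a packet is usually of use only if it can be decoded when it arrives. A jammer has no such deadline. It can save energy during some packets and spend it on others, so that the transmitter does not know which channel its next packet will meet. The capacity of a channel with constant jamming power does not describe this situation.

Firouzbakht, Noubir and Salehi \cite{FNS12,FNS13} modeled it as a zero-sum game. The transmitter picks a rate for each packet, and earns that rate if the jamming power is low enough and nothing otherwise. They solved this game and found a threshold $\Jt<\Jm$: a jammer with average power $\Jt$ holds the throughput to its value under constant peak power $\Jm$. They later considered superposition coding as a countermeasure \cite{FNSsup}. The question behind this work is the \emph{capacity} of a packetized link. Is the threshold a property of the channel, or can a better code remove it?

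Several related problems are well understood. Fixed-rate transmission against a jammer with an average constraint is treated in \cite{HN,CN,AW}. Layered transmission over a channel with an unknown state goes back to Cover \cite{Cover} and was developed in \cite{SS,EGL,VS}; see \cite{TSS} for a survey and \cite{PET} for packet erasures. There the state distribution is given, and the bits that count are a prefix of the message or a set fixed by the state. A real receiver may keep whichever bits it is sure of, and this freedom matters. If a jammer erases a fraction $J$ of the symbols of a noiseless binary channel, uncoded transmission delivers $1-J$ bits per symbol for every $J$ at once. The jammer then gains nothing by randomizing, and there is no threshold.

In this paper we allow all such receivers and all encoders of bounded rate. Throughout, the input alphabet is finite, the nodes share a key, the jammer does not observe the transmitted symbols, and packets are decoded separately. The classes of noisy, ordered and convex links are defined in Section~\ref{sec:model}. The contributions are the following.
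\begin{itemize}
\item For noisy links that are ordered or convex, we give a necessary and sufficient condition for $\Jt<\Jm$ (Theorem~\ref{th:exist}). It holds whenever a worst channel has distinct rows, so on these links no code removes the threshold.
\item We give a single-letter formula for the capacity of every noisy ordered link, as the limit of a recursion with an explicit error bound (Theorem~\ref{th:cap}). We extend it to multi-carrier links with per-carrier peaks, which need not be ordered (Theorem~\ref{th:multi}).
\item Under a monotonicity condition we find $\Jt$ in closed form (Theorem~\ref{th:value}). For constant-level Gaussian jamming it is $\Jm^2/(2(N+\Jm))$ for every finite constellation, where $N$ is the noise variance.
\item On nondegenerate finite convex links with positive transition probabilities, a weak jammer causes a loss of order $\sqrt{\Ja}$, against order $\Ja$ at constant power (Theorem~\ref{th:sqrt}).
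\item Under erasing pulses, the equilibrium of \cite{FNS13} gives the capacity for every noisy base channel. For finite base channels whose inputs are all active, the threshold exists if and only if the channel is noisy (Theorem~\ref{th:pulse}).
\end{itemize}
The converses first replace the bits delivered by an arbitrary decoder with a variable that does not depend on the channel noise. This step uses reverse hypercontractivity \cite{MOS}, whose use for smoothing decoding regions is due to Liu, van Handel and Verd\'u \cite{LHV}. The subsequent single-letter steps are the classical ones for broadcast channels \cite{Gal,KM}.

Section~\ref{sec:model} describes the system and Section~\ref{sec:game} defines the game. Section~\ref{sec:char} reduces arbitrary codes to layers and proves the threshold criterion. Section~\ref{sec:analysis} derives the capacity and the value of the threshold. Section~\ref{sec:special} works out three special cases, and Section~\ref{sec:concl} concludes.

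\section{System Model and Problem Statement}\label{sec:model}
\subsection{The Channel Model}
A packet has $n$ symbols from a finite alphabet $\cX$. Outputs lie in a standard Borel space. For each packet the jammer selects an action $q$ in a compact metric space $\cQ$, and the packet passes through the memoryless channel $W_q$. We call the distributions $W_q(\cdot|x)$ its \emph{rows}, and assume that they are continuous in $q$ in total variation. We write $Y_q$ for an output of $W_q$, and $I(p,W)$ for the mutual information across $W$ with input law $p$. Information is measured in bits, and $h$ is the binary entropy function.

The link is \emph{noisy} if
\[
D\big(W_q(\cdot|x)\,\|\,W_q(\cdot|x')\big)<\infty\quad\text{for all }q,x,x'.
\]
For finite outputs this says that the rows of each $W_q$ have the same support. Additive Gaussian thermal noise makes a link noisy.

\subsection{The Transmitter Model}
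The message $M=(M_1,\dots,M_b)$ consists of independent uniform bits. The two nodes share a key $\Omega$, which is independent of $M$ and hidden from the jammer. Any private randomness is included in $\Omega$. The encoder is an arbitrary map $(M,\Omega)\mapsto X^n$. The decoder maps $(Y^n,\Omega)$ to a word in $\{0,1,?\}^b$, where ``?'' means that the bit is not delivered. Neither node is told $q$. There is no feedback within a packet and no combining across packets.

Let $nR_n(q)$ and $n\epsilon_n(q)$ be the expected numbers of bits delivered correctly and incorrectly under $W_q$. A sequence of codes with $n\to\infty$ is \emph{reliable} if $b\le\kappa n$ for some constant $\kappa$ and $\epsilon_n(q)\to0$ for every $q$.

\subsection{The Jammer Model}
Action $q$ has power $c(q)\in[0,\Jm]$, where $\Jm>0$ and $c$ is continuous and takes the value $0$. Put $\cQ(J)=\{q:c(q)\le J\}$. We consider two classes of links.

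A link is \emph{ordered} if for each $J\in[0,\Jm]$ some action in $\cQ(J)$ produces a channel $W_J$ that is a degraded version of every $W_q$ with $q\in\cQ(J)$. The Gaussian jammer of \cite{FNS13} is of this kind.

A link is \emph{convex} if the jammer has a compact metric alphabet of symbols $s$, with channels $W_s$ and powers $c(s)\ge0$ continuous in $s$, and may mix them freely. An action is then a distribution $q$ with $c(q)=\int c\,dq\le\Jm$, and $W_q=\int W_s\,dq$. On a convex link the codes of Lemma~\ref{lem:ach} below also withstand burst jamming, that is, arbitrary sequences of jamming symbols.

\begin{table}
\centering\caption{Notation}
\begin{tabular}{cl}
\hline\hline
$\Ja,\ \Jm,\ \Jt$ & Average power, peak power, threshold\\
$W_q,\ c(q)$ & Channel and power of action $q$\\
$R_n(q)$ & Correctly delivered bits per symbol\\
$C(\Ja)$ & Capacity of the packetized link\\
$\CS(J),\ C^*$ & Capacity at constant power $J$, and at $\Jm$\\
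$y_k,\ u_k$ & Jammer's probabilities and their partial sums\\
\hline\hline
\end{tabular}
\end{table}

\section{Game Model}\label{sec:game}
\subsection{The Utility Function}
A mixed strategy of the jammer is a distribution $\mu$ on $\cQ$ with $\int c\,d\mu\le\Ja$. The \emph{capacity} of the link is
\[
C(\Ja)=\sup\ \liminf_{n\to\infty}\ \inf_\mu\int R_n\,d\mu ,
\]
where the supremum is over reliable sequences of codes. It is nonincreasing in $\Ja$. Define
\[
\CS(J)=\max_p\min_{q\in\cQ(J)}I(p,W_q),\qquad C^*=\CS(\Jm).
\]

We use Fan's minimax theorem \cite{Fan} in the following form. Let $f(a,\cdot)$ be continuous and convex on a compact convex set for each $a$. Suppose that every convex combination of two of these functions is dominated by some $f(a,\cdot)$. Then $\sup\min f=\min\sup f$. In particular, on a convex link $\CS(J)$ is the least capacity of a channel $W_q$ with $q\in\cQ(J)$. On an ordered link the same is true by data processing.

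For noisy links of either class, Lemmas~\ref{lem:ach} and~\ref{lem:layer} with a single layer give $C^*\le C(\Ja)\le\CS(\Ja)$. We can therefore define the \emph{jamming threshold}
\[
\Jt=\inf\{J\in[0,\Jm]:C(J)=C^*\}.
\]

\subsection{The Layered Strategies}
A \emph{chain} is a collection of random variables $U_0,\dots,U_K,X$ in which each $U_{k+1}$ is a function of $U_k$. We take $U_{K+1}$ to be constant, and channel outputs depend on the chain only through $X$. A chain with finite alphabets defines a superposition code \cite{Cover}.

\begin{lemma}\label{lem:ach}
Take a finite chain and levels $0\le J_0\le\dots\le J_K\le\Jm$, and let
\[
r_k=\min_{q\in\cQ(J_k)}I(U_k;Y_q|U_{k+1}).
\]
For every $\gamma>0$ there is a reliable sequence of codes such that, for all large $n$ and all $q$,
\[
R_n(q)\ge\sum_{k:\,J_k\ge c(q)}r_k-\gamma .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

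Two chains can be time-shared by including the time-sharing variable in $U_0,\dots,U_K$. Each $I(U_k;Y_q|U_{k+1})$ is then at least the corresponding average. This gives the domination needed whenever we apply Fan's theorem to chains.

\section{Game Characterization}\label{sec:char}
\subsection{Reduction of Arbitrary Codes to Layers}
The set of delivered bits may depend on the channel noise, so it cannot serve as a message in a broadcast converse. The next lemma replaces it by a variable that the transmitter knows and the receiver nearly knows. This is an approximate common part in the sense of G\'acs and K\"orner \cite{GK}.

\begin{lemma}\label{lem:common}
Consider a reliable sequence of codes on a noisy link, and fix $q$ and $\gamma>0$. For all large $n$ one can append to $\Omega$ independent randomness, not used by the code, and find a function $V$ of $(M,\Omega)$ with
\[
H(V|\Omega)\ge n(R_n(q)-\gamma),\qquad H(V|Y_q^n,\Omega)\le\gamma n .
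\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:common}.
\end{proof}

\begin{lemma}\label{lem:layer}
Consider a reliable sequence of codes on a noisy link. Let the jammer use $q_0,\dots,q_K$ with probabilities $y_0,\dots,y_K$, and put $u_k=y_0+\dots+y_k$. For every $\gamma>0$ and all large $n$ there is a chain $U_0,\dots,U_K,X^n$ such that
\[
\sum_k y_kR_n(q_k)\le\frac1n\sum_k u_k\,I(U_k;Y_{q_k}^n|U_{k+1})+\gamma .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:common} to each $q_k$ with $\gamma'=\gamma/(K+2)$. Call the resulting variable $V_k$, and set $U_k=(\Omega,V_k,\dots,V_K)$. For each $l$,
\begin{align*}
n(R_n(q_l)-\gamma')&\le\sum_{k\ge l}H(V_k|\Omega,V_{k+1},\dots,V_K)\\
&\le\sum_{k\ge l}\big[I(U_k;Y_{q_k}^n|U_{k+1})+\gamma' n\big].
\end{align*}
Multiply by $y_l$ and sum over $l$.
\end{proof}

For two actions, this bound can be made single-letter without any ordering.

\begin{lemma}\label{lem:two}
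For a reliable sequence of codes on a noisy link, any $q,q'$ and any $w\in[0,1]$,
\begin{multline*}
\limsup_n\big[(1-w)R_n(q)+wR_n(q')\big]\\
\le\sup_{U,X}\big[I(U;Y_q)+wI(X;Y_{q'}|U)\big].
\end{multline*}
\end{lemma}
\begin{proof}
We follow the converse for degraded message sets \cite{KM,CK}. Write $Y=Y_q$ and $\bar Y=Y_{q'}$, taken conditionally independent given the input. By Lemma~\ref{lem:layer} with $q_0=q'$ and $q_1=q$, it suffices to bound $I(U_1;Y^n)+wI(X^n;\bar Y^n|U_1)$. Let $T_i=(U_1,Y_{<i},\bar Y_{>i})$. The Csisz\'ar sum identity says that
\[
\sum_iI(\bar Y_{>i};Y_i|U_1,Y_{<i})=\sum_iI(Y_{<i};\bar Y_i|U_1,\bar Y_{>i}).
\]
Call this sum $a\ge0$. The chain rule gives
\begin{align*}
I(U_1;Y^n)&\le\sum_iI(T_i;Y_i)-a,\\
I(X^n;\bar Y^n|U_1)&=\sum_iI(X_i;\bar Y_i|T_i)+a .
\end{align*}
Add $w$ times the second line to the first, and use $w\le1$.
\end{proof}

\subsection{Existence of the Jamming Threshold}
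Call $W^*=W_{q^*}$ a \emph{worst channel} if its capacity is $C^*$. Let $p^*$ achieve this capacity, and let $P^*$ be the resulting output law. The slack
\[
\sigma(x)=C^*-D\big(W^*(\cdot|x)\,\|\,P^*\big)
\]
is nonnegative and vanishes on the support of $p^*$ \cite{CK}. An input is \emph{active} if its slack is zero.

\begin{theorem}\label{th:exist}
Let the link be noisy, and either ordered or convex. Then $\Jt<\Jm$ if and only if there are a worst channel $W^*$ and an action $q'$ with $c(q')<\Jm$ such that any two active inputs with equal rows in $W^*$ also have equal rows in $W_{q'}$.

In particular, $\Jt<\Jm$ if some worst channel has pairwise distinct rows.
\end{theorem}

For example, take any constellation in Gaussian noise and any compact set of additive jamming symbols that contains $0$. The rows of $W_q$ are different translates of one distribution, so the threshold exists. For a binary symmetric channel with a jammer that can flip half of the bits, the condition fails and $\Jt=\Jm$.

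\begin{proof}
\emph{Sufficiency.} For an input law $p$, let $\pi(p)$ be the probability that two independent draws from $p$ have different rows in $W^*$. Pinsker's inequality and the triangle inequality give
\begin{equation}\label{eq:pinsker}
I(p,W^*)\ge a_1\pi(p)
\end{equation}
for a constant $a_1>0$. By convexity of the divergence, $I(p,W_{q'})$ is at most the mean divergence between the rows of $W_{q'}$ at two independent draws. These divergences are finite. By hypothesis they vanish unless the rows differ in $W^*$ or one of the inputs has positive slack. Hence there is $w\in(0,1)$ such that
\[
wI(p,W_{q'})\le I(p,W^*)+\sum_xp(x)\sigma(x)\quad\text{for all }p .
\]
Applying this to the law of $X$ given $U$ yields
\[
I(U;Y_{q^*})+wI(X;Y_{q'}|U)\le I(X;Y_{q^*})+\E\sigma(X)\le C^*.
\]
By Lemma~\ref{lem:two}, the jammer that uses $q'$ with probability $w$ and $q^*$ otherwise holds every code to $C^*$. Its average power is below $\Jm$.

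\emph{Necessity.} Choose $\Ja<J'<\Jm$ with $C(\Ja)=C^*$, and put $w=1-\Ja/J'$. By Markov's inequality, every admissible jammer has $c(q)\le J'$ with probability at least $w$. Lemma~\ref{lem:ach} with levels $J'$ and $\Jm$ shows that every finite pair $(U,X)$ satisfies
\[
\min_{q\in\cQ,\ q'\in\cQ(J')}\big[I(U;Y_q)+wI(X;Y_{q'}|U)\big]\le C^*.
\]
Hence one pair $(q^*,q')$ keeps the bracket at most $C^*$ for all finite $(U,X)$. On an ordered link this follows from data processing, and on a convex link from Fan's theorem. The choice $U=X$ shows that $W^*=W_{q^*}$ is a worst channel.

Let $p$ be supported on active inputs. With probability $1-\delta$ let $U=X\sim p^*$. With probability $\delta$ let $U$ be a new symbol $*$ and let $X\sim p$. All inputs used are active, so
\[
I(X;Y_{q^*})=C^*-D\big((1-\delta)P^*+\delta\,pW^*\,\|\,P^*\big).
\]
The divergence is $o(\delta)$ by dominated convergence, because $D(pW^*\|P^*)\le C^*$. Therefore, for any $w$ and $q'$,
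\begin{multline}\label{eq:pert}
I(U;Y_{q^*})+wI(X;Y_{q'}|U)\\
=C^*+\delta\big[wI(p,W_{q'})-I(p,W^*)\big]-o(\delta).
\end{multline}
Take $p$ uniform on two active inputs with equal rows in $W^*$. Then $I(p,W^*)=0$. Since the left side of \eqref{eq:pert} is at most $C^*$, we get $I(p,W_{q'})=0$, so the two rows are equal in $W_{q'}$ as well.
\end{proof}

\section{Game Analysis}\label{sec:analysis}
\subsection{The Capacity of Ordered Links}
Fix $K\ge1$. Put $\Delta=\Jm/K$, $J_k=k\Delta$ and $I_k(p)=I(p,W_{J_k})$. For a probability vector $\by=(y_0,\dots,y_K)$ with partial sums $u_k$, define functions of the input law by $\Phi_{-1}=0$ and
\begin{equation}\label{eq:rec}
\Phi_k=u_kI_k+\conc(\Phi_{k-1}-u_kI_k),
\end{equation}
where $\conc$ is the upper concave envelope. (See \cite{Nair} for envelopes as a description of auxiliary variables.) Let
\begin{align*}
\Psi(\by)&=\max_p\Phi_K(p),\\
v_K(\Lambda)&=\min\Big\{\Psi(\by):\sum_ky_kJ_k\le\Lambda\Big\}.
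\end{align*}

\begin{theorem}\label{th:cap}
For every noisy ordered link,
\begin{equation}\label{eq:cap}
v_K(\Ja+\Delta)\le C(\Ja)\le v_K(\Ja).
\end{equation}
For $\Ja>0$ the two bounds differ by at most $(\Delta/\Ja)\log|\cX|$, so that $C(\Ja)=\lim_Kv_K(\Ja)$. The lower bound is guaranteed by superposition codes. The upper bound is enforced against all codes by a single distribution on the channels $W_{J_k}$.
\end{theorem}
\begin{proof}
Write $Y_k$ for the output of $W_{J_k}$. We first show that
\begin{equation}\label{eq:psi}
\Psi(\by)=\max_{\text{chains}}\sum_ku_kI(U_k;Y_k|U_{k+1}),
\end{equation}
and that a finite chain attains the maximum. Let $p_k$ be the law of $X$ given $U_k$. Then $\E[p_k|U_{k+1}]=p_{k+1}$, and the $k$th mutual information is $\E I_k(p_{k+1})-\E I_k(p_k)$. By induction and Jensen's inequality, the terms with index at most $k$ sum to at most $\E\Phi_k(p_{k+1})$. The concave envelope of a continuous function on a simplex is continuous and is attained by a finite mixture. Choosing these mixtures for $k=K,\dots,0$ gives equality.

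For every chain,
\begin{equation}\label{eq:sum}
\sum_kI(U_k;Y_k|U_{k+1})\le I(U_0;X)\le\log|\cX|.
\end{equation}
In particular $\Psi$ is continuous, and the minimum defining $v_K$ is attained.

\emph{Lower bound.} The sum in \eqref{eq:psi} is linear in $\by$. By Fan's theorem, some finite chain makes it at least $v_K(\Ja+\Delta)-\gamma$ for every $\by$ of mean at most $\Ja+\Delta$. Use this chain in Lemma~\ref{lem:ach}, where $r_k=I(U_k;Y_k|U_{k+1})$ by the ordering. Rounding an admissible jammer's power up to the grid gives such a $\by$, and the throughput is at least $\sum_ku_kr_k-\gamma$.

\emph{Upper bound.} Let the jammer use $W_{J_k}$ with probability $y_k$, and take the chain of Lemma~\ref{lem:layer}. As in \cite{Gal}, couple the outputs so that $X_i\to Y_{0,i}\to\dots\to Y_{K,i}$, independently for each $i$. Put
\[
U_{k,i}=(U_k,Y_{k,<i},\dots,Y_{K,<i}).
\]
The past outputs with index above $k$ are obtained from $Y_{k,<i}$ by independent noise. Hence
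\begin{align}
I(U_k;Y_k^n|U_{k+1})&=\sum_iI(U_k;Y_{k,i}|U_{k+1,i},Y_{k,<i})\notag\\
&\le\sum_iI(U_{k,i};Y_{k,i}|U_{k+1,i}).\label{eq:single}
\end{align}
For each $i$, the variables $U_{0,i},\dots,U_{K,i},X_i$ form a chain. By \eqref{eq:psi}, the limiting throughput is at most $\Psi(\by)$.

\emph{The gap.} Mix a minimizer for $v_K(\Ja+\Delta)$ with the point mass at $0$, giving the latter weight $\Delta/(\Ja+\Delta)$. The mean becomes at most $\Ja$, and no $u_k$ grows by more than this weight. Now use \eqref{eq:sum}.
\end{proof}

\subsection{Multi-Carrier Links}
Suppose that a packet occupies $L$ independent carriers, each a noisy ordered link with its own peak power. The jammer chooses an action on every carrier and pays the sum of the powers. The transmitter may code jointly across carriers. The combined link need not be ordered, since attacks on different carriers are not comparable.

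\begin{theorem}\label{th:multi}
If carrier $l$ has capacity $C_l$, then for $\Ja>0$ this multi-carrier link has capacity
\[
C(\Ja)=\inf\Big\{\sum_lC_l(\Lambda_l):\Lambda_l\ge0,\ \sum_l\Lambda_l\le\Ja\Big\}.
\]
Separate superposition codes on the carriers achieve it.
\end{theorem}
\begin{proof}
Use a $K$-step grid with step $\Delta_l$ on carrier $l$, and let $\Psi_l$ be its function \eqref{eq:psi}.

For the converse, fix the $\Lambda_l$ and let $\by^{(l)}$ minimize $\Psi_l$ subject to mean at most $\Lambda_l$. The jammer draws one uniform random number and uses the corresponding quantile of $\by^{(l)}$ on each carrier. This produces finitely many product channels, each a degraded version of the previous one. Apply Lemma~\ref{lem:layer} and \eqref{eq:single}, with $i$ running over all pairs of a carrier and a time.

For an index $i$ on carrier $l$, consider the consecutive layers at which that carrier has a given level. Their weights are at most the partial sum of $\by^{(l)}$ at that level, and their mutual informations merge into one by the chain rule. So index $i$ contributes at most $\Psi_l(\by^{(l)})$, and $C(\Ja)\le\sum_l\Psi_l(\by^{(l)})$. As $K\to\infty$, the $l$th term tends to $C_l(\Lambda_l)$. This is Theorem~\ref{th:cap} when $\Lambda_l>0$. When $\Lambda_l=0$, both quantities equal the capacity of that carrier's channel $W_0$.

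For achievability, let $\Delta=\sum_l\Delta_l$. Apply Fan's theorem to tuples of chains, and then Lemma~\ref{lem:ach} on each carrier. This guarantees the minimum of $\sum_l\Psi_l(\by^{(l)})$ over tuples of total mean at most $\Ja+\Delta$. Mixing with the point mass at $0$, as above, brings the total mean down to at most $\Ja$ and raises the sum by $O(\Delta)$. By the upper bound in \eqref{eq:cap}, the resulting sum is at least the stated infimum. Let $K\to\infty$.
\end{proof}

\subsection{The Value of the Threshold}
\begin{theorem}\label{th:value}
Consider a noisy ordered link. Let $Z$ be a positive, continuous, nonincreasing function on $[0,\Jm]$ such that
\begin{enumerate}
\item[(a)] $I(p,W_J)/Z(J)$ is nondecreasing in $J$ for every $p$;
\item[(b)] there are laws $p_t$ on the active inputs of $W_{\Jm}$ and numbers $a_t>0$ with $I(p_t,W_J)/a_t\to Z(J)$ for every $J$.
\end{enumerate}
Then
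\begin{equation}\label{eq:jth}
\Jt=\int_0^{\Jm}\Big(1-\frac{Z(\Jm)}{Z(J)}\Big)\,dJ .
\end{equation}
\end{theorem}

The integral is the mean of the distribution function $Z(\Jm)/Z(J)$. This is the continuous form of the threshold jammer of \cite{FNS13}, who take $Z$ to be the rate of a single-rate code. Against arbitrary codes, $Z$ must instead follow the input laws whose information decays fastest under jamming.

\begin{proof}
Call the integral $\Lambda$. The mean of a vector $\by$ is $\Delta\sum_{k<K}(1-u_k)$.

First take $u_k=Z(\Jm)/Z(J_k)$. By (a), $u_kI_k$ is nondecreasing in $k$. A nonpositive function that vanishes at the vertices of the simplex has concave envelope zero. So \eqref{eq:rec} gives $\Phi_k=u_kI_k$ for all $k$, and $\Psi(\by)=C^*$. The mean tends to $\Lambda$ as $K\to\infty$, so $\Jt\le\Lambda$.

Conversely, suppose that $\Psi(\by)\le C^*$, and fix $k<K$. Use the pair $(U,X)$ of \eqref{eq:pert} with $p=p_t$. Set $U_j=U$ for $k<j\le K$ and $U_j=(U,X)$ for $j\le k$. Then \eqref{eq:psi} and \eqref{eq:pert} give $u_kI_k(p_t)\le I_K(p_t)$. By (b), $u_k\le Z(\Jm)/Z(J_k)$. The integrand in \eqref{eq:jth} is nonincreasing, so the mean of $\by$ is at least $\Lambda$. Thus $v_K(\Ja+\Delta)>C^*$ whenever $\Ja+\Delta<\Lambda$, and \eqref{eq:cap} gives $\Jt\ge\Lambda$.
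\end{proof}

\subsection{The Weak Jammer}
\begin{theorem}\label{th:sqrt}
Consider a convex link with finitely many outputs and jamming symbols, and with all transition probabilities positive. Suppose that exactly one jamming symbol has zero power, that its channel $W_0$ has distinct rows, and that $C^*<\CS(0)$. Then, as $\Ja\to0$,
\begin{align*}
\CS(0)-\CS(\Ja)&=\Theta(\Ja),\\
\CS(0)-C(\Ja)&=\Theta\big(\sqrt{\Ja}\big).
\end{align*}
\end{theorem}

On these links, which need not be ordered, the randomization gain of \cite{FNS13} is therefore unbounded even against the best codes.

\begin{proof}
For $q\in\cQ(J)$ we have $W_q-W_0=O(J)$. The function $I(p,W)$ is smooth for positive $W$ and vanishes when $p$ is a vertex. Hence
\[
|I(p,W_q)-I(p,W_0)|\le O(J)\,\big(1-\max_xp(x)\big).
\]
As in \eqref{eq:pinsker}, $I(p,W_0)$ is at least a constant times $1-\max_xp(x)$. So for some $A>0$,
\begin{equation}\label{eq:lip}
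I(p,W_q)\ge(1-AJ)\,I(p,W_0)
\end{equation}
for all $p$ and all $q\in\cQ(J)$. This gives $\CS(0)-\CS(J)=O(J)$. The matching lower bound holds because $\CS$ is convex and $\CS(\Jm)<\CS(0)$.

Now let $J=\sqrt{\Ja/A}$. The jammer uses an action in $\cQ(J)$ of capacity $\CS(J)$ with probability $AJ$, and is silent otherwise. Lemma~\ref{lem:two} and \eqref{eq:lip} give $C(\Ja)\le\CS(J)$. In the other direction, a single layer at level $\sqrt{\Ja}$ guarantees $(1-\sqrt{\Ja})\,\CS(\sqrt{\Ja})$ by Markov's inequality.
\end{proof}

\section{Special Cases}\label{sec:special}
\subsection{Special Case I: Erasing Pulses}
Let $W$ be a base channel of capacity $C_0>0$. A jamming pulse has unit power and replaces an output by an erasure mark. Assume $\Jm<1$. The link is both convex and ordered, and $I(p,W_J)=(1-J)I(p,W)$. The channels $W$ and $W_{\Jm}$ have the same active inputs. Put
\[
\lambda(t)=t+(1-t)\ln(1-t).
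\]

\begin{theorem}\label{th:pulse}
(i) If $W$ is noisy, then $\Jt=\lambda(\Jm)$ and
\[
C(\lambda(t))=(1-t)\,C_0\qquad\text{for }0<t\le\Jm .
\]
(ii) If $W$ has finitely many outputs, all its inputs are active, and it is not noisy, then $\Jt=\Jm$.
\end{theorem}

Both inputs of a binary-input channel are active, so for finite binary-input channels the two cases are exhaustive. As an example, let $\Jm\ge1/2$ and $\Ja=\lambda(1/2)\approx0.153$. On a noiseless binary channel, uncoded transmission delivers $0.847$ bits per symbol. With any crossover probability in $(0,1/2)$, however small, no reliable sequence of codes delivers more than $0.5$.

\begin{proof}
(i) For a real number $a$, the concave envelope of $aI(\cdot,W)$ is $\max(a,0)\,I(\cdot,W)$. So \eqref{eq:rec} gives
\[
\Psi(\by)=\max_ku_k(1-J_k)C_0 .
\]
This is the transmitter's best response in the matrix game of \cite{FNS13} with payoffs $(1-J_k)C_0$. Thus $v_K$ is exactly the value of that game. We have $\Psi(\by)\le(1-t)C_0$ if and only if $u_k\le(1-t)/(1-J_k)$ for all $k$. As $K\to\infty$, the least mean of such a vector tends to
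\[
\int_0^t\Big(1-\frac{1-t}{1-J}\Big)dJ=\lambda(t).
\]
Since $\lambda$ is continuous and strictly increasing, Theorem~\ref{th:cap} gives the claim.

(ii) Fix $\Ja<\Jm$. There are inputs $x_0,x_1$ such that, under $x_1$, an output impossible under $x_0$ occurs with probability $\beta>0$. Let $\ell$ be a power of two, and let $p$ put mass $1/\ell$ on $x_1$ and the rest on $x_0$. The row of $x_0$ has divergence $O(1/\ell)$ from $pW$. The row of $x_1$ has divergence at most $\beta\log\ell+O(1)$ from $pW$. Hence
\[
I(p,W)\le\frac{\beta\log\ell+O(1)}{\ell}.
\]

Take the pair $(U,X)$ of \eqref{eq:pert}, and send the single layer $U$ at level $\Jm$ as in Appendix~\ref{app:ach}, with one change. Group the positions where $U=*$ into blocks of length $\ell$. In each block, send $x_1$ at one position chosen by $\log\ell$ additional message bits, and send $x_0$ elsewhere. Leftover positions are drawn from $p$. The law of each $X_i$ given $U^n$ is unchanged, and the blocks are conditionally independent. So the decoding metric keeps its mean and has variance $O(n)$, and the layer $U$ is still decoded.

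The receiver then knows the blocks. It delivers the bits of a block whenever it sees there an output impossible under $x_0$, and these bits are correct. Against every admissible jammer, the throughput can be made as close as desired to at least
\[
C^*+\frac{\delta}{\ell}\big[(\Jm-\Ja)\beta\log\ell-O(1)\big]-o(\delta).
\]
This exceeds $C^*$ if we take $\ell$ large and then $\delta$ small.
\end{proof}

\subsection{Special Case II: Bit Flips}
Let the jammer flip the inputs of a binary symmetric channel with crossover probability $e_0\in(0,1/2)$. A flip has unit power, and $\Jm<1/2$. The link is noisy and ordered. Put $m=(1-2e_0)(1-2J)$ and $\theta=|1-2p(1)|$. In nats,
\[
I(p,W_J)=\int_\theta^1m\artanh(ms)\,ds .
\]
The power series of $\artanh$ has nonnegative coefficients, so $\ln\artanh(e^v)$ is convex in $v$. Hence $\artanh(ms)/\artanh(m)$ is nonincreasing in $m$ for $0<s\le1$. This proves condition (a) of Theorem~\ref{th:value} for
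\[
Z(J)=m\artanh m ,
\]
and letting $\theta\to1$ proves (b). The threshold is therefore \eqref{eq:jth} with this $Z$, which is proportional to the divergence between the two rows of $W_J$.

\subsection{Special Case III: Gaussian Jamming of a Constellation}
Let $\cX\subset\mathbb R^d$ have at least two points. As in \cite{FNS13}, the jammer sends white Gaussian noise at a level $J$ that is constant over the packet. The total noise variance per dimension is $N+J$, where $N>0$. This link is noisy and ordered.

Take $Z(J)=1/(N+J)$. For any input law, the mutual information is a concave function of $1/(N+J)$ that vanishes at zero \cite{GSV}. This gives (a). For (b), take two active inputs $x,x'$ and give $x'$ mass $t\to0$. Then $I(p_t,W_J)/t$ tends to the divergence between their rows \cite{Ver}, which is $\|x-x'\|^2/(2(N+J))$ nats. Theorem~\ref{th:value} gives
\[
\Jt=\frac{\Jm^2}{2(N+\Jm)} .
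\]
The threshold depends on neither the constellation nor the transmit power. The limiting jammer is silent with probability $N/(N+\Jm)$ and otherwise uniform on $[0,\Jm]$. This is the semi-uniform shape that appears in \cite{FNS13} as an approximation to the optimal jammer.

\section{Conclusion}\label{sec:concl}
For finite-input links with a shared key and a jammer that does not see the signal, we characterized the existence of the jamming threshold on noisy ordered and convex links. We also determined the capacity of noisy ordered links and of their parallel combinations. When a worst channel has distinct rows, no code avoids the threshold found in \cite{FNS13}. Under erasing pulses on a noisy channel, the randomized rate selection of that paper already attains the capacity. We have not determined the capacity of general convex links that are not ordered, or of general links that are not noisy.

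\appendices
\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}
Fix $\delta>0$. Layer $k$ carries $\lfloor n(r_k-3\delta)\rfloor$ bits if $r_k>3\delta$, and no bits otherwise. For $k=K,\dots,0$, and for each value of the higher layers' messages, draw the codewords of layer $k$ independently, symbol by symbol, from the law of $U_k$ given $U_{k+1}$. Draw $X^n$ from the law of $X$ given $U_0$. All this randomness is part of the key.

Fix a layer that carries bits. Let $a$ denote a value of $U_k$, and $a'$ the value of $U_{k+1}$ that it determines. For $q\in\cQ(J_k)$ and small $\rho>0$, define the metric
\[
d_q(a,y)=\log\Big((1-\rho)\frac{P_q(a|a',y)}{P(a|a')}+\rho\Big).
\]
Here the posterior is chosen to be a distribution on the support of $P(\cdot|a')$ for every $y$. The metric is bounded, and
\begin{equation}\label{eq:norm}
\sum_aP(a|a')\,2^{d_q(a,y)}=1\quad\text{for all }a',y.
\end{equation}
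Its mean under $W_q$ is at least $r_k+\log(1-\rho)>r_k-\delta$. By continuity and compactness, there are finitely many such metrics, say $F$, such that under each action in $\cQ(J_k)$ one of them has mean above $r_k-\delta$.

The decoder works from layer $K$ downward. It accepts a codeword if one of the $F$ metrics sums to at least $n(r_k-2\delta)$ along the packet. If exactly one codeword is accepted, it delivers the layer. Otherwise it stops.

Suppose that the higher layers are correct. Given their codewords, a wrong codeword of layer $k$ is independent of $Y^n$. By \eqref{eq:norm} and Markov's inequality, some wrong codeword is accepted with probability at most $F2^{-n\delta}$, whatever the jammer does. So the codes are reliable. If $c(q)\le J_k$, Chebyshev's inequality shows that the true codewords of layers $k,\dots,K$ are accepted with probability $1-O(1/n)$, uniformly in $q$. Taking $\delta$ small proves the lemma.

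On a convex link, let the jammer use an arbitrary symbol sequence with empirical distribution $q\in\cQ$. The terms of each metric are still independent, and their sum has the same mean as under $W_q$. The same proof applies. \hfill$\square$

\section{Proof of Lemma~\ref{lem:common}}\label{app:common}
We use the following form of reverse hypercontractivity. On a product probability space, let $\E_i$ average over coordinate $i$, and let $T=\prod_i\big((1-\alpha)\mathrm{Id}+\alpha\E_i\big)$ with $0<\alpha<1$. Then every $\psi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:rhc}
\E\ln T\psi\ge\frac1\alpha\ln\E\psi^\alpha\ge\frac1\alpha\ln\E\psi .
\end{equation}
For finite spaces and positive $\psi$, the first inequality is \cite[Cor.~1.11]{MOS} with exponents $0$ and $\alpha$. In general, add $\varepsilon$ to $\psi$, approximate by conditional expectations on finite product partitions, and let $\varepsilon\to0$.

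\emph{Step 1: a slightly better channel.} Write $W=W_q$ and fix $\delta\in(0,1/4)$. The rows of $W$ are mutually absolutely continuous. So there is a set of outputs, of probability at least $1-\delta$ under every row, on which all likelihood ratios are bounded. Let $P_x$ be row $x$ conditioned on this set. Then
\[
W(\cdot|x)=(1-\delta)P_x+\delta\tilde P_x
\]
for some distribution $\tilde P_x$. Let $\nu$ be one of the $P_x$. There is $c_0\in(0,1]$ such that $c_0\nu\le P_x$ and $c_0P_x\le\nu$ for all $x$. Put
\[
\eta=\delta c_0,\qquad\alpha=\eta c_0,\qquad P'_x=\frac{P_x-\eta\nu}{1-\eta}.
\]
Let $\Gamma$ be the kernel that keeps its input with probability $1-\eta$ and otherwise draws from $\nu$. Then $P'_x\Gamma=P_x$.

Let $B$ contain each position independently with probability $\delta$, and append $B$ to the key $\Omega$. Define an observation $O$ by $O_i=X_i$ for $i\in B$, and $O_i\sim P'_{X_i}$ independently for $i\notin B$. From $(\Omega,O)$ one can simulate a channel output, by drawing from $\tilde P_{X_i}$ on $B$ and applying $\Gamma$ elsewhere. Averaged over $B$, the simulated output has exactly the law given by $W$.

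Let $f_{j,a}(\Omega,O)$ be the conditional probability that the decoder, run on the simulated output, delivers the value $a$ for bit $j$. Put $g_j=\E[f_{j,M_j}|M,\Omega]$. Then
\begin{equation}\label{eq:counts}
\sum_j\E g_j=nR_n(q),\qquad\sum_j\E f_{j,1-M_j}=n\epsilon_n(q).
\end{equation}

Condition on $(M,\Omega)$, which fixes the codeword $x^n$. For $i\notin B$, every row of $\Gamma$ is at least $\eta\nu\ge\alpha P_{x_i}$. So $\Gamma_i=(\Gamma-\alpha P_{x_i})/(1-\alpha)$ is a Markov kernel, and $P'_{x_i}\Gamma_i=P_{x_i}$. As operators on functions,
\[
\Gamma=\big((1-\alpha)\mathrm{Id}+\alpha\E_i\big)\Gamma_i ,
\]
where $\E_i$ averages under $P'_{x_i}$. Thus $f_{j,M_j}=T\psi$ for a function $\psi$ with values in $[0,1]$ and mean $g_j$. By \eqref{eq:rhc},
\begin{equation}\label{eq:logf}
\E\big[\ln(1/f_{j,M_j})\,\big|\,M,\Omega\big]\le\frac1\alpha\ln(1/g_j).
\end{equation}

\emph{Step 2: choosing the bits.} Fix an integer $m\ge2$. The intervals $(m^{2l-1},m^{2l+1})$, for $l=1,\dots,m$, are disjoint. So for some $l$, the expected number of indices $j$ with $\ln(1/g_j)$ in the $l$th interval is at most $b/m$. Put $\tau=\exp(-m^{2l})\le1/m$, and define $V=(V_1,\dots,V_b)$ by
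\[
V_j=\begin{cases}M_j,&g_j\ge\tau,\\ ?,&\text{otherwise.}\end{cases}
\]
This is a function of $(M,\Omega)$. Given $\Omega$, a value of $V$ that specifies $r$ message bits has probability at most $2^{-r}$. Hence, by \eqref{eq:counts},
\begin{equation}\label{eq:size}
H(V|\Omega)\ge\sum_j\Pr[g_j\ge\tau]\ge nR_n(q)-\frac{\kappa n}{m}.
\end{equation}

Estimate $V_j$ from $(\Omega,O)$ as $a$ if $a$ is the only value with $f_{j,a}\ge\tau$, and as ``?'' otherwise. An error requires that $f_{j,1-M_j}\ge\tau$, or that exactly one of $f_{j,M_j}$ and $g_j$ is at least $\tau$. By \eqref{eq:counts}, the first event occurs for at most $n\epsilon_n(q)/\tau$ indices on average.

For the second event, condition on $(M,\Omega)$. If $\ln(1/g_j)\le m^{2l-1}$, then \eqref{eq:logf} and Markov's inequality give
\[
\Pr[f_{j,M_j}<\tau]\le\frac1{\alpha m}.
\]
If $\ln(1/g_j)\ge m^{2l+1}$, then
\[
\Pr[f_{j,M_j}\ge\tau]\le\frac{g_j}{\tau}\le\frac1m .
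\]
The remaining indices number at most $b/m$ on average. The expected number of errors is therefore at most $\kappa n\zeta$, where
\[
\zeta=\frac{2}{\alpha m}+\frac{\epsilon_n(q)}{\kappa}\exp(m^{2m}).
\]
If $\zeta\le1/2$, Fano's inequality for each $V_j$ and concavity give
\begin{equation}\label{eq:fano}
H(V|O,\Omega)\le\kappa n\,(h(\zeta)+\zeta).
\end{equation}

\emph{Step 3: returning to the true channel.} Each row of $W$ contains $P'_x$ as a component of weight $(1-\delta)(1-\eta)\ge1-2\delta$. Generate the true output $Y^n$ from this mixture, and let $B'$ be the set of positions at which the other component is used. Then $B'$ is independent of $(M,\Omega)$.

Couple $O$ to $Y^n$ by setting $O_i=Y_i$ outside $B\cup B'$ and drawing $O_i$ afresh from $P'_{X_i}$ on $B'\setminus B$. This preserves the law of $O$ given $(M,\Omega)$. Now $O$ is generated from $(Y^n,\Omega,B',X_{B\cup B'})$ by independent randomness. Therefore
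\begin{align*}
H(V|Y^n,\Omega)&\le H(V|O,\Omega)+H(B',X_{B\cup B'}|\Omega)\\
&\le n\big[\kappa(h(\zeta)+\zeta)+h(2\delta)+3\delta\log|\cX|\big],
\end{align*}
where we used \eqref{eq:fano}. Choose $\delta$ small, which fixes $\alpha$. Then choose $m$ large, and finally $n$ large. Together with \eqref{eq:size}, this proves the lemma. \hfill$\square$

\end{document}
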